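\documentclass[a4paper]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist{noitemsep,topsep=2pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uc}{\underline{c}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The Approximability Landscape of Two-Stage Robust Totally Unimodular Problems with Continuous Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Budgeted uncertainty keeps single-stage robust problems as easy as their nominal versions. Goerigk, Henke, and Wulf recently showed that two-stage selection is NP-hard under a continuous budget on relative deviations, although it is polynomial under a continuous budget on absolute deviations. We classify both models for binary problems defined by totally unimodular equations with arbitrary right-hand sides, over every minor-closed class of column matroids. There are three cases. If cocircuits have bounded size, both models are polynomial. If only the branch-width is bounded, the absolute model is polynomial, while the relative model is NP-hard and has an FPTAS. In every other class, both models are NP-hard to approximate within $n^{1-\eps}$ for $n$ items, and the factor $n$ is achieved without using recourse at all. This lower bound already holds for the assignment problem in planar graphs of maximum degree three, with budget one and cost data in $\{0,1\}$. Under the Exponential Time Hypothesis, the exponents of our algorithms for bounded branch-width are optimal up to a constant factor.
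\end{abstract}

\section{Introduction}

Many basic combinatorial problems can be written as
\begin{equation}
\min_{z\in X} c^\top z, \qquad X=\{z\in\{0,1\}^n : Az=b\}, \tag{Nom}\label{nom}
\end{equation}
with a totally unimodular matrix $A$ and an integer vector $b$. We call the indices in $[n]=\{1,\dots,n\}$ items. A single row of ones gives the selection problem, and several such rows with disjoint supports give multi-representative selection. Incidence matrices give the assignment problem and flow problems with unit capacities.

Suppose that the cost of item $i$ is only known to lie in $[\uc_i,\uc_i+d_i]$. A budget $\Gamma$ can limit either the relative or the absolute deviations. In the terminology of \cite{GHW26}, this yields the \emph{continuous} and the \emph{alternative continuous budgeted uncertainty set},
\begin{align*}
U^{C}&=\Big\{(\uc_i+d_i\delta_i)_{i\in[n]} : 0\le\delta_i\le 1,\ \sum_i\delta_i\le\Gamma\Big\},\\
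U^{AC}&=\Big\{(\uc_i+\delta_i)_{i\in[n]} : 0\le\delta_i\le d_i,\ \sum_i\delta_i\le\Gamma\Big\}.
\end{align*}
The \emph{discrete} set $U^D$ arises from $U^C$ by requiring $\delta\in\{0,1\}^n$. Much of the appeal of these sets comes from the theorem of Bertsimas and Sim \cite{BS03}: minimizing the worst-case cost of one fixed solution takes only a linear number of nominal problems.

In two-stage robust optimization \cite{BGGN04}, part of the decision is postponed. We buy some items at known costs $C$, observe a scenario, and then complete the solution. Let $Y(x)=\{y\in\{0,1\}^n:x+y\in X\}$ be the set of completions of $x$, and let $X'=\{x\in\{0,1\}^n:Y(x)\ne\emptyset\}$. The problem is
\begin{equation}
\OPT=\min_{x\in X'}\val(x),\qquad \val(x)=C^\top x+\max_{c\in U}\ \min_{y\in Y(x)}c^\top y. \tag{TwoStage}
\end{equation}
The data $C,\uc,d,\Gamma$ are nonnegative rationals. For $X$ as in \eqref{nom}, we write (2TU-C) and (2TU-AC), according to the uncertainty set. To exclude trivial cases, we assume $X\neq\emptyset$ and $A\ne0$.

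How much of the Bertsimas--Sim theorem survives in two stages? So far, this has mostly been studied for selection problems. Under $U^{AC}$, polynomial algorithms are known for selection \cite{CGKZ18}, representative selection \cite{GKZ22}, and multi-representative selection \cite{GHW26}. Under $U^D$, all three are NP-hard \cite{GLW22,GHW26}. Goerigk, Henke, and Wulf \cite{GHW26} discovered that the two continuous sets behave differently: selection is NP-hard under $U^C$. They deduced NP-hardness of the assignment problem under $U^C$, a partial answer to open problem 15 of \cite{GH24}. Their reduction is from knapsack. It does not exclude an approximation scheme for assignment, and it does not apply to $U^{AC}$.

For shortest paths under $U^{AC}$, the natural mixed-integer formulation has integrality gap $\Omega(n)$ \cite{GKZ22}. In the related recoverable model with a continuous budget, shortest paths in acyclic digraphs can be approximated within $n$, and are hard to approximate within $2^{\log^{1-\eps}n}$ \cite{JKZ24}. We are not aware of an earlier classification for totally unimodular systems.

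We give such a classification in terms of the column matroid $M(A)$; see \cite{Oxl11} for matroid terminology. The column matroids of totally unimodular matrices are called regular. Taking minors amounts to deleting and eliminating variables. Two parameters turn out to matter. The first is the largest size of a \emph{cocircuit}, that is, of a minimal nonempty support of a vector in the row space of $A$. The second is the branch-width. For $S\subseteq[n]$, let $A_S$ consist of the columns in $S$, and put
\[
\lambda(S)=\dim\big(\spn A_S\cap\spn A_{[n]\setminus S}\big).
\]
A \emph{branch decomposition} is a rooted binary tree whose leaves are the items. Its width is the maximum of $\lambda(S)$ over the leaf sets $S$ of its rooted subtrees. The \emph{branch-width} is the least possible width. (Some authors add one.)

\begin{theorem}\label{main}
Let $\mathcal M$ be a class of regular matroids closed under isomorphism and minors. Consider all instances with a totally unimodular matrix $A$ such that $M(A)\in\mathcal M$, and with arbitrary $b$.
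\begin{enumerate}[label=(\alph*)]
\item If the cocircuits in $\mathcal M$ have bounded size, then (2TU-C) and (2TU-AC) can be solved in polynomial time.
\item If their size is unbounded but $\mathcal M$ has bounded branch-width, then (2TU-AC) can be solved in polynomial time, while (2TU-C) is NP-hard and has an FPTAS.
\item If $\mathcal M$ has unbounded branch-width, then both problems have an $n$-approximation algorithm. For every fixed $\eps\in(0,1)$, both are NP-hard to approximate within $n^{1-\eps}$, even if $\Gamma=1$ and $C,\uc,d\in\{0,1\}^n$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Cocircuits & Branch-width & Continuous (C) & Alt.\ Cont.\ (AC)\\
\midrule
bounded & bounded & P (Thm.~\ref{cocirc}) & P (Thm.~\ref{ac})\\
unbounded & bounded & NP-hard \cite{GHW26}, FPTAS (Thm.~\ref{fptas}) & P (Thm.~\ref{ac})\\
unbounded & unbounded & $n^{1-\eps}$-hard (Thm.~\ref{hard}) & $n^{1-\eps}$-hard (Thm.~\ref{hard})\\
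\bottomrule
\end{tabular}
\caption{Two-stage robust problems over minor-closed classes of regular matroids.}\label{overview}
\end{table}

Table~\ref{overview} shows where each part is proved. Multi-representative selection has branch-width at most one. The three known polynomial cases under $U^{AC}$, and the contrast with $U^C$, thus belong to the middle row. The theorem shows exactly how far this contrast extends. It also shows that the classification has only two sources of hardness, selection and planar assignment, and that no class lies between an FPTAS and an almost linear approximation ratio.

The factor $n$ in (c) is obtained by fixing the whole solution in advance with the Bertsimas--Sim algorithm. For the assignment problem, no polynomial algorithm has a substantially better guarantee unless P${}={}$NP. This is so even though the value of any given first-stage solution can be computed by linear programming.

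Theorem~\ref{main} allows all representations and right-hand sides, and restricting them can help. Representative selection under $U^C$ is a known example \cite{GHW26}. We show that shortest paths in acyclic digraphs are another.

Section~\ref{sec:ref} reformulates the problem and discretizes the second stage. Section~\ref{sec:fptas} gives the FPTAS, and Section~\ref{sec:exact} the exact algorithms. Section~\ref{sec:hard} contains the lower bounds and completes the proof of Theorem~\ref{main}. Section~\ref{sec:more} applies the algorithms to two further problem classes, and Section~\ref{sec:concl} lists open questions.

\section{Reformulation as a Separable Problem}\label{sec:ref}

Let $U$ be $U^C$ or $U^{AC}$. The two lemmas of this section hold for every nonempty set $X\subseteq\{0,1\}^n$. We start from the usual dualization; compare \cite{GKZ22,GHW26}. For $x\in X'$, let $P(x)=\conv Y(x)$. The minimax theorem gives
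\[
\val(x)=C^\top x+\min_{y\in P(x)}h(y),\qquad\text{where } h(y)=\max_{c\in U}c^\top y .
\]
The function $h$ is monotone and positively homogeneous. Set $\kappa_i=1/d_i$ if $U=U^C$ and $d_i>0$, and set $\kappa_i=1$ in all other cases. Dualizing the budget constraint yields, for $y\ge0$,
\begin{equation}\label{dual}
h(y)=\min_{\pi\ge0}\Big(\Gamma\pi+\sum_{i=1}^n\varphi_i(y_i,\pi)\Big),\qquad
\varphi_i(t,\pi)=\uc_it+d_i\max\{0,t-\kappa_i\pi\}.
\end{equation}
The minimum is attained at $\pi=0$ or at one of the breakpoints $y_i/\kappa_i$.

We now merge both stages into the vector $z=x+y$. An item can be bought in the first stage only if $z_i=1$. Accordingly, define
\[
\psi_i(t,\pi)=\begin{cases}\varphi_i(t,\pi)&\text{if }0\le t<1,\\ \min\{C_i,\varphi_i(1,\pi)\}&\text{if }t=1,\end{cases}
\qquad
\Psi(z,\pi)=\Gamma\pi+\sum_{i=1}^n\psi_i(z_i,\pi).
\]

\begin{lemma}\label{ref}
Let $\pi\ge0$.
\begin{enumerate}[label=(\alph*)]
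\item If $x\in X'$ and $y\in P(x)$, then $x+y\in\conv X$ and $\Psi(x+y,\pi)\le C^\top x+\Gamma\pi+\sum_i\varphi_i(y_i,\pi)$.
\item Given $z\in\conv X$, we can find $x\in X'$ with $\val(x)\le\Psi(z,\pi)$ in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds term by term, since $x_i=1$ implies $y_i=0$. For (b), set $x_i=1$ exactly if $z_i=1$ and $C_i\le\varphi_i(1,\pi)$. Write $z$ as a convex combination of elements of $X$ with positive weights. Each of these elements is at least $x$. Hence $x\in X'$ and $z-x\in P(x)$. By \eqref{dual}, $\val(x)\le C^\top x+h(z-x)\le\Psi(z,\pi)$.
\end{proof}

It therefore suffices to minimize $\Psi$. We next restrict $z$ to a grid. As in min-max-min robustness \cite{BK17}, the starting point is Carath\'eodory's theorem. For a positive integer $K$, let
\[
Z_K=\{0,1/K,\dots,1\},\qquad \Pi_K=\{t/\kappa_i : t\in Z_K,\ i\in[n]\}.
\]

\begin{lemma}\label{round}
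Let $p=\dim\conv X$. For every $K$, there are $\pi\in\Pi_K$ and an average $z$ of $K$ not necessarily distinct elements of $X$ such that $\Psi(z,\pi)\le(1+p/K)\,\OPT$.
\end{lemma}

\begin{proof}
Take $x\in X'$ and $y\in P(x)$ with $C^\top x+h(y)=\OPT$. Write $y$ as a convex combination $\sum_{j=0}^p\mu_jy^j$ with $y^j\in Y(x)$. We have
\[
\sum_{j=0}^p\lfloor(K+p)\mu_j\rfloor>K+p-(p+1)=K-1 .
\]
Hence there are integers $0\le k_j\le(K+p)\mu_j$ with sum $K$. The vector $y'=\frac1K\sum_jk_jy^j$ lies in $P(x)\cap Z_K^n$ and satisfies $y'\le(1+p/K)y$. Thus $h(y')\le(1+p/K)h(y)$. The minimum in \eqref{dual} for $y'$ is attained at some $\pi\in\Pi_K$. Now apply Lemma~\ref{ref}(a) with $z=x+y'$.
\end{proof}

In Sections~\ref{sec:fptas} to~\ref{sec:hard} and in the next corollary, $X$ is as in \eqref{nom}. Total unimodularity then gives
\[
\conv X=\{z\in[0,1]^n:Az=b\},\qquad P(x)=\{y: Ay=b-Ax,\ 0\le y\le \mathbf 1-x\}.
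\]

\begin{corollary}\label{static}
The problems (2TU-C) and (2TU-AC) have polynomial-time $n$-approximation algorithms.
\end{corollary}

\begin{proof}
Use Lemma~\ref{round} with $K=1$. Since $A\neq0$, we have $p\le n-1$. For each of the at most $n+1$ values $\pi\in\Pi_1$, minimizing $\Psi(\cdot,\pi)$ over $X$ is a nominal problem with costs $\psi_i(1,\pi)$.
\end{proof}

\section{Approximation for Bounded Branch-Width}\label{sec:fptas}

Let the branch-width of $M(A)$ be at most $\beta$, where $\beta\ge1$. A totally unimodular matrix represents the same matroid over $\mathrm{GF}(2)$. Hence the algorithm of Hlin\v en\'y and Oum \cite{HO08} finds a branch decomposition of width at most $\beta$ in time $f(\beta)n^{O(1)}$, for a computable function $f$. We assume that such a decomposition is given. Running times below omit a fixed polynomial in the input length.

The following dynamic program adapts the method of Cunningham and Geelen \cite{CG07} for integer programs. It does not need the functions $\psi_i$ to be convex.

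\begin{lemma}\label{dp}
Let a rational $\pi\ge0$ and a finite set $Z$ of rationals in $[0,1]$ be given. Suppose that, for each $S\subseteq[n]$, each coordinate of $A_Sz_S$ takes at most $R$ values as $z_S$ ranges over $Z^S$. Then
\[
\min\{\Psi(z,\pi) : Az=b,\ z\in Z^n\}
\]
can be solved, or recognized as infeasible, in time $R^{O(\beta)}$.
\end{lemma}

\begin{proof}
For a node of the decomposition with leaf set $S$, let
\[
W_S=\{u\in\spn A_S : b-u\in\spn A_{[n]\setminus S}\}.
\]
This is an affine space of dimension $\lambda(S)\le\beta$, so its elements are determined by some set of at most $\beta$ coordinates. Consequently, at most $R^\beta$ vectors $u\in W_S$ have the form $A_Sz_S$ with $z_S\in Z^S$. For each of them, we store such a vector $z_S$ that minimizes $\sum_{i\in S}\psi_i(z_i,\pi)$.

At a leaf, we enumerate $Z$. At a node whose children have leaf sets $S_1$ and $S_2$, we combine all pairs of stored entries $u_1,u_2$. We discard a pair if $u_1+u_2\notin W_S$, and keep the cheapest pair for each remaining sum. Nothing is lost in this step. Indeed, suppose that $u_j=A_{S_j}z_{S_j}$ for $j=1,2$ and $u_1+u_2\in W_S$. Then $b-u_1=(b-u_1-u_2)+u_2$ lies in $\spn A_{[n]\setminus S_1}$. So $u_1\in W_{S_1}$, and likewise $u_2\in W_{S_2}$.

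At the root we have $W_{[n]}=\{b\}$, and the entry for $b$ solves the problem.
\end{proof}

For $Z=Z_K$, every coordinate of $A_Sz_S$ is a multiple of $1/K$ in $[-n,n]$. We may then take $R=2nK+1$.

\begin{theorem}\label{fptas}
If $M(A)$ has branch-width at most $\beta$, then, for every $\eps\in(0,1)$, a $(1+\eps)$-approximate solution of (2TU-C) can be found in time $f(\beta)(n/\eps)^{O(\beta)}$.
\end{theorem}

\begin{proof}
Let $K=\lceil n/\eps\rceil$. Apply Lemma~\ref{dp} with $Z=Z_K$ to every $\pi\in\Pi_K$. By Lemma~\ref{round}, the best pair found satisfies $\Psi(z,\pi)\le(1+\eps)\OPT$. Lemma~\ref{ref}(b) turns it into a first-stage solution.
\end{proof}

\section{Exact Algorithms for Bounded Branch-Width and Bounded Cocircuits}\label{sec:exact}

For exact algorithms, we need to know which numbers occur in an optimal solution. Candidate sets for $\pi$ have been derived for several selection problems \cite{CGKZ18,GHW26,JKZ26}. The next lemma gives one for every totally unimodular matrix and both uncertainty sets.

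Let $\Delta\in[n]$ be an upper bound on the cocircuit sizes of $M(A)$. Define
\[
\Sigma=\Big\{\sum_{j\in S}\pm\kappa_j : S\subseteq[n],\ |S|\le\Delta\Big\},\qquad
\Pi^\star=\{a/\gamma : a\in\{0,\dots,\Delta\},\ \gamma\in\Sigma,\ \gamma>0\},
\]
where the signs are chosen independently.

\begin{lemma}\label{vertex}
There are $\pi\in\Pi^\star$ and $z\in\conv X$ such that $\Psi(z,\pi)=\OPT$ and $z_i\in\Z+\pi\Sigma$ for all $i\in[n]$.
\end{lemma}

\begin{proof}
Fix an optimal $x\in X'$, and take a minimizer of $\Gamma\pi+\sum_i\varphi_i(y_i,\pi)$ subject to $y\in P(x)$ and $\pi\ge0$. For each $i$, add one of the constraints $y_i\le\kappa_i\pi$ and $y_i\ge\kappa_i\pi$ that this minimizer satisfies. The resulting polyhedron lies in the nonnegative orthant, and the objective is linear on it. We may therefore choose the minimizer $(y,\pi)$ to be a vertex of this polyhedron. By Lemma~\ref{ref}, $z=x+y$ satisfies $\Psi(z,\pi)=\OPT$.

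Split the fractional coordinates of $y$ into
\[
T=\{i:0<y_i<1,\ y_i=\kappa_i\pi\},\qquad N=\{i:0<y_i<1,\ y_i\neq\kappa_i\pi\}.
\]
No tight inequality involves a coordinate in $N$. Since $(y,\pi)$ is a vertex, the columns of $A_N$ are linearly independent. Extend $N$ to a basis $B$ of $M(A)$. Pivoting brings $Ay=b-Ax$ into the form
\begin{equation}\label{pivot}
y_i+\sum_{j\notin B}a'_{ij}y_j=b'_i\qquad(i\in B).
\end{equation}
By total unimodularity, $a'_{ij}\in\{0,\pm1\}$ and $b'_i\in\Z$. The support of each row is a fundamental cocircuit, so it has at most $\Delta$ elements.

Define a vector $g$ by $g_j=\kappa_j$ for $j\in T\setminus B$, by $g_j=0$ for all other $j\notin B$, and by $g_i=-\sum_{j\notin B}a'_{ij}g_j$ for $i\in B$. Then $Ag=0$, and all entries of $g$ belong to $\Sigma$. The vector $y-\pi g$ satisfies \eqref{pivot} and is integral outside $B$. Hence
\begin{equation}\label{integral}
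y-\pi g\in\Z^n ,
\end{equation}
which proves $z_i\in\Z+\pi\Sigma$.

It remains to show that $\pi\in\Pi^\star$, and we may assume $\pi>0$. Moving in direction $(g,1)$ preserves the equations. As $(y,\pi)$ is a vertex, it must change the slack of some tight inequality. So there is an index $i$ for which one of the following holds:
\begin{itemize}
\item $y_i\in\{0,1\}$ and $g_i\ne0$. In this case, put $\gamma=g_i$.
\item $y_i=\kappa_i\pi$ and $g_i\ne\kappa_i$. In this case, put $\gamma=g_i-\kappa_i$.
\end{itemize}
In both cases $\gamma\ne0$, and \eqref{integral} gives $\pi\gamma\in\Z$. If $i\in B$, then $\gamma$ is a signed sum of numbers $\kappa_j$ over part of the support of row $i$ of \eqref{pivot}. If $i\notin B$, only the second case can occur, and $\gamma=-\kappa_i$. Thus $|\gamma|\in\Sigma$. Each of the at most $\Delta$ terms $\kappa_j$ of $\gamma$ satisfies $\pi\kappa_j=y_j\le1$. Therefore $\pi|\gamma|\in\{0,\dots,\Delta\}$.
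\end{proof}

The lemma explains the difference between the two uncertainty sets. Under $U^{AC}$, the set $\Sigma$ consists of small integers. Under $U^C$, it can have exponentially many elements unless $\Delta$ is small.

\begin{theorem}\label{ac}
If $M(A)$ has branch-width at most $\beta$, then (2TU-AC) can be solved in time $f(\beta)n^{O(\beta)}$.
\end{theorem}

\begin{proof}
All $\kappa_i$ equal $1$. Lemma~\ref{vertex} with $\Delta=n$ gives an optimal pair with $\pi=a/K$ for some $a\in\{0,\dots,n\}$ and $K\in[n]$. As $\Sigma\subseteq\Z$, it also gives $z\in Z_K^n$. We enumerate $a$ and $K$, apply Lemma~\ref{dp} with $Z=Z_K$, and apply Lemma~\ref{ref}(b) to the best result.
\end{proof}

We will use the following form of the matroid grid theorem. It combines the result of Geelen, Gerards, and Whittle for matroids representable over a fixed finite field with the fact that every planar graph is a minor of a grid.

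\begin{theorem}[\cite{GGW07,RS86}]\label{grid}
For every planar graph $G$, every regular matroid of sufficiently large branch-width has a minor isomorphic to the cycle matroid of $G$.
\end{theorem}

Every cocircuit of a minor is contained in a cocircuit of the original matroid. Taking $G$ to consist of $\Delta+1$ parallel edges shows that bounded cocircuit size implies bounded branch-width.

\begin{theorem}\label{cocirc}
For fixed $\Delta$, the problem (2TU-C) can be solved in polynomial time if all cocircuits of $M(A)$ have at most $\Delta$ elements.
\end{theorem}

\begin{proof}
Pivot on a basis, so that every row of $A$ has at most $\Delta$ nonzero entries. This changes neither $X$ nor $M(A)$. We have $|\Sigma|\le(2n+1)^\Delta$, so $\Pi^\star$ has polynomial size. For each $\pi\in\Pi^\star$, the set $Z=[0,1]\cap(\Z+\pi\Sigma)$ has at most $2|\Sigma|$ elements. Lemma~\ref{dp} applies with $R=|Z|^\Delta$ and a constant $\beta$. By Lemmas~\ref{vertex} and~\ref{ref}(b), the best result yields an optimal solution.
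\end{proof}

\section{Planar Flow and Assignment with Budgeted Sets}\label{sec:hard}

In the assignment problem, the items are the edges of a bipartite graph, and $X$ is the set of perfect matchings. Our main lower bound is the following.

\begin{theorem}\label{hard}
For every fixed $\eps\in(0,1)$, the two-stage assignment problem under $U^C$ or $U^{AC}$ is NP-hard to approximate within $n^{1-\eps}$. This holds for planar bipartite graphs of maximum degree three, $\Gamma=1$, and $C,\uc,d\in\{0,1\}^n$.
\end{theorem}

We first construct a flow problem, in which one unit must be sent through one of many parallel copies of a gadget. To be protected against the adversary, the first stage must leave the choice of the copy open. A useful copy must then admit two completions, one that carries the unit and one that does not. We design the gadget so that any first-stage decision with both completions encodes a satisfying assignment. Letting variable paths block clause paths is familiar from reductions for disjoint paths \cite{FHW80}. Here, the second completion also allows these paths to cross in the plane.

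To obtain several results from one construction, we reduce from the following problem. A \emph{constraint system} has variables $1,\dots,w$ with values in $\{0,\dots,D\}$, where $w,D\ge1$, and constraints $1,\dots,q$. Each constraint is a nonempty list of partial assignments, called its \emph{options}. An assignment is \emph{satisfying} if it extends at least one option of every constraint. By repeating a constraint, we may assume that $q\geq 2$ is even. Number all options by $1,\dots,L$, starting with those of constraint $1$, then those of constraint $2$, and so on.

\paragraph{The gadget.}
We build a plane digraph $H$ whose arcs are \emph{early}, \emph{safe}, or \emph{fragile}. Draw $w$ concentric circles, one per variable. Draw $L$ radial segments in clockwise order, one per option, each crossing every circle once. We call them \emph{lanes}.

Add \emph{hubs} $u_0,\dots,u_q$. Hubs of even index lie outside all circles, and hubs of odd index lie inside all circles. Extend each lane of constraint $j$ so that it runs from $u_{j-1}$ to $u_j$. The hubs on either side are attached to disjoint intervals of consecutive lanes. Thus no two lanes cross, and $u_0$ and $u_q$ lie on the outer face.

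On circle $v$, place a \emph{junction} $J_{v,\ell}$ between lanes $\ell$ and $\ell+1$, with $\ell$ taken modulo $L$. Replace the piece of the circle from $J_{v,\ell-1}$ to $J_{v,\ell}$ by $D$ parallel \emph{strands}, numbered $1,\dots,D$ and directed clockwise. Each of them crosses lane $\ell$ once.

Replace every crossing of a strand and a lane by a \emph{cell} from Table~\ref{cells}. If option $\ell$ assigns the value $a$ to variable $v$, then strands $1,\dots,a$ receive $1$-cells and the other $D-a$ strands receive $0$-cells. If option $\ell$ does not assign a value to $v$, all $D$ cells are neutral.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Cell & Arcs & Strand enters, leaves & Lane enters, leaves\\
\midrule
$0$-cell & $p_1p_2$ & $p_1,\ p_2$ & $p_1,\ p_2$\\
$1$-cell & $p_1p_2$ & $p_1,\ p_2$ & $p_2,\ p_1$\\
neutral & $p_1p_2,\ p_2p_3,\ p_3p_4,\ p_1p_4$ & $p_1,\ p_3$ & $p_2,\ p_4$\\
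\bottomrule
\end{tabular}
\caption{The three types of cells. Every cell has its own vertices.}\label{cells}
\end{table}

The arcs within cells are safe. The two arcs that join the cell of a strand to its junctions are early. The arcs that join consecutive cells and hubs along a lane are fragile.

The first two cell types split a crossing into two vertices, each of which takes two neighboring arcs. The third replaces the crossing by a quadrilateral. Hence $H$ is planar. All cell vertices have degree three. Let $m=O(LwD)$ be the number of arcs of $H$, and let $F$ be the number of fragile arcs, so that $1\le F\le m$.

All flows below take values in $\{0,1\}$. A flow in $H$ is \emph{idle} if it is a circulation that uses no fragile arc. It is \emph{active} if it is a $u_0$--$u_q$ flow of value one. An active flow may contain cycles.

\begin{example}
Let $w=D=1$, and take two constraints whose only options assign $1$ and $0$, respectively. The circle passes through a $1$-cell and a $0$-cell. An idle flow uses either the whole circle or none of it. The first choice blocks the second lane, and the second choice blocks the first lane. An active flow does exist: it enters the $1$-cell from $u_0$, follows half of the circle, and leaves the $0$-cell towards $u_2$. However, no idle flow has the same early arcs.
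\end{example}

\begin{lemma}\label{gadget}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If the constraint system is satisfiable, then $H$ has an idle flow and an active flow that agree on all early arcs. Both send at most one unit through each hub.
\item Suppose that an idle flow and an active flow agree on all early arcs. Let $\alpha_v$ be the number of used arcs leaving $J_{v,0}$. Then $\alpha$ is a satisfying assignment.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a cell whose two early arcs both carry $\sigma\in\{0,1\}$ and whose two fragile arcs both carry $\tau\in\{0,1\}$. In a $0$-cell, the safe arc must carry $\sigma+\tau$. In a $1$-cell, it must carry $\sigma-\tau$. So these cells admit a flow exactly if $\tau=0$ or $\sigma$ equals the type of the cell. A neutral cell admits a flow in every case. For $(\sigma,\tau)=(1,0)$ use the path $p_1p_2p_3$, for $(0,1)$ use the path $p_2p_3p_4$, and for $(1,1)$ use the arcs $p_1p_4$ and $p_2p_3$.

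(a) Let $\alpha$ be satisfying. Between any two consecutive junctions of circle $v$, use the early arcs of strands $1,\dots,\alpha_v$. For the idle flow, use no lane. For the active flow, choose in each constraint one option that $\alpha$ extends, and use the fragile arcs of its lane. Flow is conserved at all junctions and at $u_1,\dots,u_{q-1}$. By the first paragraph, both flows extend to all cells.

(b) In the idle flow, conservation over a cell shows that the two early arcs of each strand carry the same value. Conservation at the junctions then shows that exactly $\alpha_v$ strands are used between any two consecutive junctions of circle $v$.

The active flow has the same early arcs. Conservation over a cell therefore shows that its two fragile arcs carry the same value. So each lane is used entirely or not at all. By conservation at the hubs, exactly one lane of each constraint is used. Suppose that the option of a used lane assigns $a$ to $v$. By the first paragraph, the $a$ strands with $1$-cells are used and the $D-a$ strands with $0$-cells are not. Hence $\alpha_v=a$, and $\alpha$ extends this option.
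\end{proof}

\paragraph{The two-stage instance.}
Take $k$ copies of $H$. Identify all copies of $u_0$ to a vertex $s$, and all copies of $u_q$ to a vertex $t$. Add one more fragile arc $st$. The resulting digraph $G_k$ is planar. No arc enters $s$, and no arc leaves $t$.

Let $X$ be the set of $s$--$t$ flows of value one in $G_k$. It has the form \eqref{nom}, and it is nonempty because of the arc $st$. Set $\Gamma=1$ and
\[
(C_i,\uc_i,d_i)=\begin{cases}(0,1,0)&\text{if $i$ is early},\\(1,0,0)&\text{if $i$ is safe},\\(1,0,1)&\text{if $i$ is fragile}.\end{cases}
\]
Since $d\in\{0,1\}^n$, the sets $U^C$ and $U^{AC}$ coincide.

\begin{lemma}\label{gap}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If the constraint system is satisfiable, then $\OPT\le1/k$.
\item From any $x\in X'$ with $\val(x)<1/F$, a satisfying assignment can be found in polynomial time.
\end{enumerate}
\end{lemma}

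\begin{proof}
(a) In every copy, buy the early arcs used by the flows of Lemma~\ref{gadget}(a). This costs nothing. For $j\in[k]$, let $y^j$ be the completion that gives the active flow in copy $j$ and the idle flow in all other copies. It consists of safe arcs and of fragile arcs of copy $j$. In any scenario, the costs of $y^1,\dots,y^k$ therefore sum to at most $\Gamma=1$. One of them costs at most $1/k$.

(b) Since $\val(x)<1$, the vector $x$ contains only early arcs. Let $S$ be any set of at most $F$ fragile arcs. The adversary can raise the cost of each arc of $S$ to $1/F$. A cheapest completion in this scenario costs less than $1/F$, so it contains no early arc and no arc of $S$. Thus some flow in $X$ avoids $S$ and has exactly the early arcs of $x$.

First take $S=\{st\}$. The resulting flow is active in some copy $j$. Next, let $S$ consist of all fragile arcs of copy $j$. The resulting flow is idle in copy $j$, since all arcs at $s$ and $t$ are fragile. By Lemma~\ref{gadget}(b), the early arcs of $x$ in copy $j$ encode a satisfying assignment. We find it by trying all copies.
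\end{proof}

\begin{proof}[Proof of Theorem~\ref{hard}]
A 3-SAT formula is a constraint system with $D=1$ and one option for each literal of a clause. We convert the corresponding digraph $G_k$ into a bipartite graph.

Split each vertex $v\notin\{s,t\}$ into $v^-$ and $v^+$, joined by a new safe edge, and put $s^+=s$ and $t^-=t$. Replace each arc $uv$ by an edge $u^+v^-$ of the same type. The perfect matchings of this graph correspond bijectively to the flows in $X$ that send at most one unit through each vertex.

The graph is planar, because the incoming arcs are consecutive around every vertex of $G_k$. This is automatic at cell vertices and junctions, which have degree at most three, and at $s$ and $t$. At the other hubs it follows from the order of the lanes.

As long as some vertex has degree greater than three, replace it by a path of two safe edges. Attach two consecutive edges of the old vertex to one end of the path, and its remaining edges to the other end. In a perfect matching, the middle vertex covers one end, so exactly one of the old edges is used. This operation thus preserves the perfect matchings, as well as planarity and bipartiteness.

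Before these replacements, the graph has at most $4km$ edges. There are at most $8km$ replacements, and each adds two edges. The final number $n$ of edges therefore satisfies $k\le n\le20km$.

Lemma~\ref{gap} remains valid for this assignment instance. The flows in part (a) send at most one unit through each hub, and every other vertex of $G_k$ has degree at most three. Hence these flows correspond to perfect matchings, and the additional safe edges are free in the second stage. In part (b), each perfect matching obtained gives a flow in $X$ with the same early and fragile arcs, so the proof is unchanged.

Finally, choose $k=(40m^2)^{\lceil1/\eps\rceil}$, which is polynomial in the size of the formula. Then $n^\eps\ge k^\eps\ge40m^2$, and
\begin{equation}\label{ratio}
n^{1-\eps}\le\frac{20km}{40m^2}<\frac kF .
\end{equation}
For a satisfiable formula, an $n^{1-\eps}$-approximate solution thus has value less than $1/F$, and it yields a satisfying assignment.
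\end{proof}

We can now assemble the classification.

\begin{proof}[Proof of Theorem~\ref{main}]
The algorithms are those of Corollary~\ref{static} and Theorems~\ref{fptas}, \ref{ac}, and~\ref{cocirc}. In (a), we use that bounded cocircuit size implies bounded branch-width.

For the hardness in (b), contract all elements outside a cocircuit. This leaves a matroid of rank one without loops. So $\mathcal M$ contains the matroid of a row of ones of every length, and the instances include the selection problem. Two-stage selection under $U^C$ is NP-hard \cite{GHW26}.

In (c), Theorem~\ref{grid} shows that $\mathcal M$ contains the cycle matroids of all planar graphs. The incidence matrix of a bipartite graph is totally unimodular and represents its cycle matroid. So the instances include those of Theorem~\ref{hard}.
\end{proof}

\begin{corollary}
Consider the two-stage assignment problem on the bipartite graphs of a minor-closed graph class. If the class excludes some planar graph, the problem is polynomial under $U^{AC}$ and has an FPTAS under $U^C$. Otherwise, under either set, it is NP-hard to approximate within $n^{1-\eps}$ for every fixed $\eps\in(0,1)$.
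\end{corollary}

\begin{proof}
Graphs excluding a fixed planar minor have bounded graph branch-width \cite{RS86,RS91}. For an incidence matrix, $\lambda(S)$ is at most the number of vertices that meet both $S$ and its complement. So the matroid branch-width is bounded too, and Theorems~\ref{fptas} and~\ref{ac} apply. The other case is Theorem~\ref{hard}.
\end{proof}

Larger domains in the same construction show that the exponent $O(\beta)$ in Theorems~\ref{fptas} and~\ref{ac} is necessary, even for very weak guarantees.

\begin{theorem}\label{eth}
Assume the Exponential Time Hypothesis, and fix $\eps\in(0,1)$. For no computable function $f$ can (2TU-C) or (2TU-AC) be approximated within $n^{1-\eps}$ in time $f(\beta)n^{o(\beta)}$, where $\beta$ is the branch-width. This holds for planar flow problems with $\Gamma=1$ and $C,\uc,d\in\{0,1\}^n$.
\end{theorem}

\begin{proof}
Under the hypothesis, there is no algorithm that decides in time $f(w)N^{o(w)}$ whether a graph on $N$ vertices has a clique of size $w$ \cite{CHKX06}. We may assume that $2\le w\le N$ and that the graph has an edge. Take $w$ variables whose values are the vertices, so $D=N-1$. For each pair of variables, add a constraint whose options are the ordered pairs of adjacent vertices. This system is satisfiable exactly if the clique exists.

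Use the flow instance $G_k$ with $k=(40m^2)^{\lceil1/\eps\rceil}$. It has $n=km+1=N^{O(1/\eps)}$ arcs, and \eqref{ratio} holds. By Lemma~\ref{gap}, an $n^{1-\eps}$-approximation decides the clique problem. It remains to show that the branch-width is $O(w)$.

Order the arcs copy by copy, within a copy lane by lane, and within a lane cell by cell. With each cell, list its entering fragile arc, its safe arcs, and its early arcs. List the last fragile arc of a lane after its cells, and put $st$ at the very end. Consider a prefix $S$ that ends in lane $\ell$ of some copy. The only vertices that can meet both $S$ and its complement are $s$, $t$, the two hubs of this lane, the vertices of two cells, and the junctions $J_{v,0},J_{v,\ell-1},J_{v,\ell}$ of this copy, for $v\in[w]$. Hence $\lambda(S)\le3w+12$. Adding the items one at a time in this order gives a branch decomposition of width at most $3w+12$.
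\end{proof}

With a discrete budget, the gap becomes infinite.

\begin{corollary}
Unless P${}={}$NP, the two-stage assignment problem under $U^D$, with $\Gamma$ part of the input, has no polynomial-time algorithm with a finite approximation ratio. This holds for planar bipartite graphs of maximum degree three and $C,\uc,d\in\{0,1\}^n$.
\end{corollary}

\begin{proof}
Use the instance of Theorem~\ref{hard} with $\Gamma=F$ and $k=F+1$. If the formula is satisfiable, take the solution of Lemma~\ref{gap}(a). Every scenario leaves some copy untouched, so this solution has value $0$. Conversely, the adversary can raise any $F$ fragile edges to cost $1$. The proof of Lemma~\ref{gap}(b) therefore extracts a satisfying assignment from any solution of value less than $1$.
\end{proof}

\section{Acyclic Shortest Paths and Problems on Bounded Treewidth}\label{sec:more}

The flows in Section~\ref{sec:hard} depend on directed cycles. Without cycles, sending one unit is tractable regardless of the branch-width.

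\begin{theorem}
In acyclic digraphs, the two-stage shortest path problem can be solved in polynomial time under $U^{AC}$, and it has an FPTAS under $U^C$.
\end{theorem}

\begin{proof}
The $s$--$t$ paths of an acyclic digraph form a set of type \eqref{nom}. Lemma~\ref{vertex} for $U^{AC}$, and Lemma~\ref{round} with $K=\lceil n/\eps\rceil$ for $U^C$, leave polynomially many values of $\pi$. By Lemma~\ref{ref} and its proof, it suffices to minimize $C^\top x+\sum_i\varphi_i(y_i,\pi)$ over $x\in X'$ and $y\in P(x)$ for each of them.

Give every arc $i$ the length $C_i$. Whenever a vertex $v\neq u$ is reachable from $u$, add a new arc $uv$. Its length is the minimum of $\sum_i\varphi_i(y_i,\pi)$ over all fractional $u$--$v$ flows $y$ of value one in the original digraph, which is a linear program.

The arcs of any $x\in X'$ lie on one $s$--$t$ path, and $P(x)$ is the product of the unit flow polytopes for the gaps that they leave. Indeed, different gaps occupy different intervals of a topological order, so they share no arc. Conversely, every $s$--$t$ path in the extended digraph consists of original arcs, which define $x$, and new arcs, whose flows have disjoint supports and sum to some $y\in P(x)$. Since $\varphi_i(0,\pi)=0$, the costs add up in both directions. A shortest path in the extended digraph thus solves the problem for $\pi$.
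\end{proof}

Lemmas~\ref{ref} and~\ref{round} do not use total unimodularity. This gives a two-stage version of Courcelle's theorem, which covers, for example, spanning trees, Steiner trees, and Hamiltonian cycles.

\begin{theorem}
Fix a bound on the treewidth and a formula of monadic second-order logic with one free set of vertices or edges. For a graph within the bound, let $X\neq\emptyset$ consist of the sets that satisfy the formula. Then the two-stage problem over $X$ has an FPTAS under both $U^C$ and $U^{AC}$.
\end{theorem}

\begin{proof}
By \cite{Cou90,ALS91}, we can compute in polynomial time a labeled binary tree in which every item has its own leaf, such that a fixed deterministic bottom-up automaton accepts a marking $z\in\{0,1\}^n$ of these leaves exactly if $z\in X$. Let $Q$ be its state set.

Put $K=\lceil n/\eps\rceil$ and fix $\pi\in\Pi_K$. We run the automaton on $K$ markings at once, and record at each node only how many runs are in each state. For each such count vector, we store the least value of $\sum_i\psi_i(z_i,\pi)$. Here the sum ranges over the items below the node, and $z$ is the average of the markings.

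At the leaf of an item, we enumerate the number of markings that contain it. At an inner node, we enumerate the $Q\times Q$ matrices of nonnegative integers with total sum $K$. Such a matrix specifies how many runs have each pair of states at the two children. It determines the count vectors of both children and of the node. Stored solutions of the children can be paired according to any matrix with the right row and column sums, since permuting markings does not change their average.

There are at most $(K+1)^{|Q|^2}$ matrices. So we can minimize $\Psi(\cdot,\pi)$ over all averages of $K$ elements of $X$ in polynomial time, by requiring that all runs accept at the root. Lemmas~\ref{round} and~\ref{ref}(b) complete the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

For totally unimodular equations with arbitrary right-hand sides, we have classified the two-stage problem with either continuous budget over all minor-closed classes of column matroids. Assuming P${}\neq{}$NP, an approximation scheme exists exactly when the branch-width is bounded. Within this range, the two budgets differ in exact complexity precisely when the class contains the selection problem. Outside it, the guarantee of the single-stage algorithm is essentially the best possible.

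Several questions remain. For discrete budgets, we have excluded approximation in classes of unbounded branch-width, but have not classified the other classes. For shortest paths in acyclic digraphs under $U^C$, we do not know whether the FPTAS can be replaced by an exact polynomial algorithm. It would also be interesting to find a classification for the recoverable model, where the recovery constraint can destroy total unimodularity.

\end{document}
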